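# A short proof of convergence of regularized agent-state-based Q-learning in POMDPs, with a corrected learning rate condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof that regularized agent-state-based Q-learning (RASQL) converges to the fixed point of the regularized MDP induced by the behavioral policy. Sinha, Geist, and Mahajan state this result for all history-dependent Robbins–Monro learning rates. In that generality it is false, as we show by a two-state example. We prove it under one additional condition on the rates, which holds in particular when they are nonincreasing along the visits to each entry of the Q-table. Under the original assumptions alone, the same proof gives a necessary and sufficient condition for convergence. The only probabilistic results used are optional stopping and the convergence of $L^2$-bounded martingales. The periodic version follows by relabeling the agent state.

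## I. Introduction

Q-learning is well understood for Markov decision processes (MDPs). There, the noise in each update is a martingale difference, so any adapted Robbins–Monro learning rates average it out [3], [4]. In a partially observable MDP (POMDP), the Q-table is indexed by an agent state, which is a recursively computed summary of the history. The noise then has mean zero only in the long run, and the MDP argument no longer applies.

The literature handles this difficulty in two ways. The first is the direct method of Kara and Yüksel [5], which is the closest to ours. It splits the error into three auxiliary recursions and controls the nonlinear part through a threshold, two cases, and a nested sequence of bounds. In [5] the rates are reciprocals of visit counts, so the noise enters as an ergodic average. Sinha, Geist, and Mahajan adapt this method to periodic [2] and regularized [1] Q-learning with general rates. They treat the noise by citing a theorem on stochastic approximation with Markov noise.

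The second is the ODE method. It is used in [6], and more recently for soft Q-learning in [7] and for a variant of Q-learning in [8]. These proofs leave the main work to a general theorem stating that the iterates track an ODE. The results of [5]–[7] also cover environments beyond finite POMDPs, which we do not consider.

In this paper, we look for an elementary proof of the main theorem of [1]. **That theorem cannot be proved as stated**, because its assumptions allow the learning rates to be correlated with the hidden state (Sec. VI). We add a condition that rules this out and prove the theorem with everything else unchanged (Theorem 1). We also determine exactly when the conclusion holds without the added condition (Theorem 2).

The proof has two steps. First, adding the tail of the noise series to the error cancels the noise, and one $\limsup$ inequality gives convergence. Second, the noise series is controlled by one martingale, sampled at the visits to a table entry. The proof needs no ODE, case analysis, or stochastic approximation theorem, and it uses no lemma from [1] or [2].

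The individual tools are known. Measuring the noise at the fixed point follows [1], [5]. The criterion in Lemma 1 is an asynchronous form of the decomposition condition studied by Wang, Chong, and Kulkarni [9]. Shifting an iterate by a noise tail is a standard perturbation device [10], and martingale tails also appear in the proof for MDPs in [14]. The $\limsup$ step condenses the shrinking bounds of [4]. Combining the Poisson equation with summation by parts is due to Métivier and Priouret [11]. Our contributions are the counterexample, the corrected statement, and the short route to it. In particular, sampling at visit times handles random, entry-dependent rates without estimates of mixing or return times.

*Notation:* Random variables are in uppercase and finite sets in sans serif. $\Delta(\mathsf A)$ is the probability simplex on $\mathsf A$, $\mathbf 1\{\cdot\}$ is an indicator, and $\|\cdot\|$ is the maximum norm. Convergence of a series means convergence of its partial sums to a finite limit.

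## II. Background

### A. Legendre–Fenchel transform

Let the regularizer $\Omega:\Delta(\mathsf A)\to\mathbb R$ be bounded below, and define
$$\Omega^\star(q)=\sup_{p\in\Delta(\mathsf A)}\{\langle p,q\rangle-\Omega(p)\},\qquad q\in\mathbb R^{\mathsf A}.$$
This includes the strongly convex regularizers of [1]. It also includes $\Omega=0$, for which $\Omega^\star(q)=\max_a q(a)$. Since $|\langle p,q-q'\rangle|\le\|q-q'\|$ for every $p\in\Delta(\mathsf A)$,
$$|\Omega^\star(q)-\Omega^\star(q')|\le\|q-q'\|.\tag{1}$$
We need no other property of $\Omega$. See [12] for the theory of regularized MDPs.

### B. Martingales

We use two textbook results [13].

**(M1)** Let $\{M_t\}$ be an $\{\mathcal F_t\}$-martingale and let $\sigma\le\tau$ be almost surely finite stopping times. If $\{M_{t\wedge\tau}\}$ is uniformly bounded, then $\mathbb E[M_\tau\mid\mathcal F_\sigma]=M_\sigma$.

**(M2)** A martingale that is bounded in $L^2$ converges almost surely.

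## III. System model and regularized Q-learning for POMDPs

### A. Model for POMDPs

The state $S_t$, observation $Y_t$, agent state $Z_t$, and action $A_t$ take values in finite sets $\mathsf S,\mathsf Y,\mathsf Z,\mathsf A$. Given the past, they are generated in turn by
$$(S_{t+1},Y_{t+1})\sim P(\cdot,\cdot\mid S_t,A_t),\quad Z_{t+1}=\phi(Z_t,Y_{t+1},A_t),\quad A_{t+1}\sim\mu(\cdot\mid Z_{t+1}).$$
Here $\phi$ is the agent-state update function and $\mu$ is a fixed behavioral policy. The reward is $r(S_t,A_t)$ and the discount factor is $\gamma\in[0,1)$.

The process $X_t=(S_t,Y_t,Z_t,A_t)$ is a Markov chain. Let $\mathsf X$ be the set of states it reaches with positive probability, let $K$ be its transition matrix on $\mathsf X$, and let $\mathcal F_t=\sigma(X_1,\dots,X_t)$. We write $i=(z,a)$ for an entry of the Q-table and $I_t=(Z_t,A_t)$ for the entry visited at time $t$.

### B. Regularized agent-state-based Q-learning

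Starting from an arbitrary table $Q_1$, RASQL computes
$$Q_{t+1}(i)=Q_t(i)+\alpha_t(i)\bigl[r(S_t,A_t)+\gamma\,\Omega^\star(Q_t(Z_{t+1},\cdot))-Q_t(i)\bigr].\tag{2}$$

## IV. Main result

The first two assumptions are those of [1].

**Assumption 1.** Each rate $\alpha_t(i)\ge0$ is a function of $(I_1,\dots,I_t)$ and vanishes unless $I_t=i$. Almost surely, $\sum_t\alpha_t(i)=\infty$ and $\sum_t\alpha_t(i)^2<\infty$ for every $i$.

**Assumption 2.** The chain has a limiting distribution $\zeta_\mu$, that is, $K^t(x,\cdot)\to\zeta_\mu$ for every $x\in\mathsf X$. Its marginal satisfies $\zeta_\mu(z,a)>0$ for all $(z,a)$.

As usual, the limiting distribution is understood not to depend on the starting state. Otherwise, a hidden state that is drawn at random and then frozen would be a trivial counterexample. Transient states are allowed.

Actions are drawn from $\mu(\cdot\mid z)$, so $\zeta_\mu(s\mid z,a)=\zeta_\mu(s\mid z)$. Following [1], define an MDP on $\mathsf Z$ by
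$$r_\mu(z,a)=\sum_s\zeta_\mu(s\mid z)\,r(s,a),$$
$$P_\mu(z'\mid z,a)=\sum_{s,y'}\zeta_\mu(s\mid z)\,P(y'\mid s,a)\,\mathbf 1\{z'=\phi(z,y',a)\}.$$
By (1), its regularized Bellman operator is a $\gamma$-contraction. Hence there is a unique $Q_\mu$ with
$$Q_\mu(i)=r_\mu(i)+\gamma\sum_{z'}P_\mu(z'\mid i)V_\mu(z'),\qquad V_\mu(z):=\Omega^\star(Q_\mu(z,\cdot)).\tag{3}$$

Theorem 1 of [1] asserts that Assumptions 1 and 2 imply $Q_t\to Q_\mu$ almost surely. To state the missing condition, fix an entry $i$. By Assumption 1, it is almost surely visited infinitely often, at times $\tau_1<\tau_2<\cdots$. Let
$$b_n=\alpha_{\tau_n}(i),\qquad b_0=0,$$
so that $b_n$ is the rate used at the $n$-th visit. We suppress the dependence of $\tau_n$ and $b_n$ on $i$.

**Assumption 3.** For every $i$ and almost every sample path, there are real sequences $\{\eta_n\}$ and $\{\delta_n\}$ with
$$b_n-b_{n-1}=\eta_nb_n+\delta_n,\qquad\eta_n\to0,\qquad\sum_n|\delta_n|<\infty.$$

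This holds with $\eta_n=0$ whenever $b_n$ is eventually nonincreasing. That covers nonincreasing functions of the visit count or of time, and any history-dependent rule that never raises the rate of an entry from one visit to the next. It also holds whenever $b_{n-1}/b_n\to1$.

**Theorem 1.** *If Assumptions 1–3 hold, then $Q_t\to Q_\mu$ almost surely.*

To describe what happens without Assumption 3, define the temporal difference at the fixed point,
$$W_t=r(S_t,A_t)+\gamma V_\mu(Z_{t+1})-Q_\mu(I_t).$$
It is bounded and does not involve the iterates. We have $\mathbb E[W_t\mathbf 1\{I_t=i\}\mid\mathcal F_t]=g_i(X_t)$, where
$$g_i(s,y,z,a)=\mathbf 1\{(z,a)=i\}\Bigl[r(s,a)+\gamma\sum_{y'}P(y'\mid s,a)V_\mu(\phi(z,y',a))-Q_\mu(i)\Bigr].$$

**Theorem 2.** *Suppose only Assumptions 1 and 2 hold. Then each Poisson equation $h_i-Kh_i=g_i$ has a solution $h_i:\mathsf X\to\mathbb R$. Fix any such solutions. On almost every sample path, $Q_t\to Q_\mu$ if and only if, for every $i$, there is a sequence $\varepsilon_n\to0$ such that*
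$$\sum_n\bigl[(b_n-b_{n-1})\,h_i(X_{\tau_n})-b_n\varepsilon_n\bigr]\quad\text{converges}.\tag{4}$$

*Proof.* Both theorems are proved together in Appendix A. ∎

**Remark 1.** In a fully observed model, where $Z_t=S_t$, (3) gives $g_i=0$. We may then take $h_i=0$, and (4) holds for all rates. This explains why no condition like Assumption 3 appears in the theory for MDPs.

Assumption 3 is also unnecessary for rates of the form used in [6], [7], however irregular they are.

**Proposition 1.** *If Assumptions 1 and 2 hold and $\alpha_t(i)=\beta_t\mathbf 1\{I_t=i\}$ for a deterministic sequence $\{\beta_t\}$, then $Q_t\to Q_\mu$ almost surely.*

*Proof.* See Appendix B. The theorems do not depend on this proposition. ∎

## V. Regularized periodic Q-learning

Fix a period $L$ and read phases $\ell$ modulo $L$. The periodic algorithm RePASQL of [1] keeps $L$ tables. At times $t\equiv\ell$, it draws $A_t$ from $\mu^\ell(\cdot\mid Z_t)$ and updates $Q^\ell_t$ as in (2), with $\Omega^\star(Q_t^{\ell+1}(Z_{t+1},\cdot))$ in the target.

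**Corollary 1.** *Let the rates satisfy Assumptions 1 and 3 for the entries $i=(\ell,z,a)$. Suppose that, from every reachable phase and state, the law of $X_{kL+\ell}$ tends to $\zeta_\mu^\ell$ as $k\to\infty$, with $\zeta^\ell_\mu(z,a)>0$ for all $(\ell,z,a)$. Define $r^\ell_\mu$ and $P^\ell_\mu$ from $\zeta^\ell_\mu$ as in Sec. IV. Then the tables converge almost surely to the unique solution of*
$$Q^\ell_\mu(z,a)=r^\ell_\mu(z,a)+\gamma\sum_{z'}P^\ell_\mu(z'\mid z,a)\,\Omega^\star(Q^{\ell+1}_\mu(z',\cdot)).\tag{5}$$

*Proof.* RePASQL is RASQL with agent state $(t\bmod L,\,Z_t)$. For the enlarged chain, every row of $\frac1N\sum_{t=1}^NK^t$ tends to the distribution $(\ell,x)\mapsto\zeta_\mu^\ell(x)/L$. Appendix A uses the convergence in Assumption 2 only in this averaged form, so it applies unchanged. For the enlarged model, (3) is (5). ∎

## VI. A counterexample

### A. POMDP model

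Let $\mathsf S=\mathsf A=\{0,1\}$. Let $\mathsf Y$ and $\mathsf Z$ be singletons, so that the Q-table is indexed by the action alone. Take
$$S_1=0,\qquad S_{t+1}=(S_t+A_t)\bmod2,\qquad r(s,a)=s,$$
and let $\mu$ be uniform. The discount factor and the regularizer are arbitrary. Every entry of $K^2$ equals $1/4$, so Assumption 2 holds with $\zeta_\mu$ uniform. Therefore $Q_\mu(a)=\frac12+\gamma V_\mu$.

Fix $\theta>1$. Let $c_n=1$ for odd $n$ and $c_n=\theta$ for even $n$, and put $C_n=c_1+\dots+c_n$. At the $n$-th use of either action, use the rate $b_n=c_n/C_n$. Both actions are almost surely used infinitely often, and $1/(\theta n)\le b_n\le\theta/n$. So Assumption 1 holds.

### B. Behavior of RASQL

**Proposition 2.** *In this model, $\mathbb P(Q_t\to Q_\mu)=0$.*

*Proof.* The state changes exactly when action $1$ is used. The rewards at its successive uses $\tau_1,\tau_2,\dots$ are therefore $0,1,0,1,\dots$. By induction on $n$, (2) gives
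$$Q_{\tau_n+1}(1)=\frac1{C_n}\sum_{k=1}^nc_k\bigl[\mathbf 1\{k\text{ even}\}+\gamma\,\Omega^\star(Q_{\tau_k})\bigr].$$
If $Q_t\to Q_\mu$, the left side tends to $\frac12+\gamma V_\mu$ and the right side tends to $\frac\theta{1+\theta}+\gamma V_\mu$. These limits differ. ∎

For instance, with $\gamma=0$ and $\theta=2$, we get $Q_t(1)\to2/3$ whereas $Q_\mu(1)=1/2$. The example has three consequences.

- It contradicts Theorem 1 of [1]. With $L=1$, it also contradicts Theorem 2 of [1] and, taking $\Omega=0$, Theorem 1 of [2].
- It locates the step that fails in [1]. The reward-noise component, called $X^0_t$ there, is claimed to vanish. Here its entry for action $1$ tends to $\frac\theta{1+\theta}-\frac12$.
- It limits how far Assumption 3 can be weakened. Since $\limsup_n|b_n-b_{n-1}|/b_n=\theta-1$, the condition $\eta_n\to0$ cannot be replaced by any fixed positive bound on $\limsup_n|\eta_n|$. Since $|b_n-b_{n-1}|=O(1/n)$, the condition $\sum_n|\delta_n|<\infty$ cannot be replaced by $\sum_n|\delta_n|^p<\infty$ for any $p>1$.

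## VII. Conclusions

Convergence of RASQL follows from one pathwise inequality and one martingale. Under partial observation, the Robbins–Monro conditions alone are not enough, since oscillating rates can give some hidden states more weight than their stationary probability. For rates that are monotone or slowly varying along visits, the limits identified in [1] are correct in both the stationary and the periodic setting.

## Appendix

### A. Proof of Theorems 1 and 2

#### a) Cancelling the noise

**Lemma 1.** *Fix a sample path on which the conditions of Assumption 1 hold. Then $Q_t\to Q_\mu$ if and only if there is a real sequence $\varepsilon_t\to0$ such that $\sum_t\alpha_t(i)(W_t-\varepsilon_t)$ converges for every $i$.*

*Proof.* Let $\Delta_t=Q_t-Q_\mu$ and $U_t=\gamma\,\Omega^\star(Q_t(Z_{t+1},\cdot))-\gamma V_\mu(Z_{t+1})$. Since $\alpha_t(i)=0$ unless $i=I_t$, (2) and (1) give
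$$\Delta_{t+1}(i)=(1-\alpha_t(i))\Delta_t(i)+\alpha_t(i)(W_t+U_t),\qquad|U_t|\le\gamma\|\Delta_t\|.\tag{6}$$

If $\Delta_t\to0$, take $\varepsilon_t=\Delta_t(I_t)-U_t\to0$. By (6), the terms of the series are $\Delta_{t+1}(i)-\Delta_t(i)$, so it converges.

Conversely, suppose the series converge. Their tails $R_t(i)=\sum_{k\ge t}\alpha_k(i)(W_k-\varepsilon_k)$ tend to zero, so it suffices to show that $D_t=\Delta_t+R_t$ tends to zero. Adding $R_{t+1}(i)$ to (6) cancels $W_t$:
$$D_{t+1}(i)=(1-\alpha_t(i))D_t(i)+\alpha_t(i)\bigl(U_t+\varepsilon_t+R_t(i)\bigr).$$
The rates are square summable, so they are all at most $1$ from some time $T$ on. With $e_t=|\varepsilon_t|+2\|R_t\|\to0$, we obtain for $t\ge T$
$$|D_{t+1}(i)|\le(1-\alpha_t(i))|D_t(i)|+\alpha_t(i)\bigl(\gamma\|D_t\|+e_t\bigr).\tag{7}$$
By induction, $\|D_t\|\le\max\{\|D_T\|,\ \sup_ke_k/(1-\gamma)\}$ for $t\ge T$. So $\lambda=\limsup_t\|D_t\|$ is finite.

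Take any $c>\gamma\lambda$. For all large $t$ we have $\gamma\|D_t\|+e_t\le c$, and (7) gives
$$|D_{t+1}(i)|-c\le(1-\alpha_t(i))\bigl(|D_t(i)|-c\bigr).$$
Since $\sum_t\alpha_t(i)=\infty$, the products of the factors $1-\alpha_t(i)$ tend to zero. Hence $\limsup_t|D_t(i)|\le c$ for each of the finitely many $i$, that is, $\lambda\le c$. Letting $c\downarrow\gamma\lambda$ gives $\lambda\le\gamma\lambda$, so $\lambda=0$. ∎

#### b) Summing the noise

**Lemma 2.** *Suppose Assumptions 1 and 2 hold, and fix $i$. Then $h-Kh=g_i$ has a solution. For any solution $h$, with $H_n=h(X_{\tau_n})$, the series*
$$\sum_n\bigl[b_nW_{\tau_n}-(b_n-b_{n-1})H_n\bigr]$$
*converges almost surely.*

*Proof.* By the definitions of $r_\mu$ and $P_\mu$, and by (3),
$$\sum_x\zeta_\mu(x)g_i(x)=\zeta_\mu(i)\Bigl[r_\mu(i)+\gamma\sum_{z'}P_\mu(z'\mid i)V_\mu(z')-Q_\mu(i)\Bigr]=0.$$
Assumption 2 therefore gives $\frac1N\sum_{t=1}^N(g_i-K^tg_i)\to g_i$. Each $g_i-K^tg_i$ lies in the range of $\mathrm{Id}-K$, which is a subspace of $\mathbb R^{\mathsf X}$ and hence closed. So $g_i=h-Kh$ for some $h$.

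This equation shows that
$$M_t=h(X_t)+\sum_{k<t}W_k\mathbf 1\{I_k=i\}$$
is an $\{\mathcal F_t\}$-martingale. Up to time $\tau_{n+1}$ the sum has at most $n$ nonzero terms, so the martingale stopped at $\tau_{n+1}$ is bounded. By (M1), the variables
$$\xi_n=M_{\tau_{n+1}}-M_{\tau_n}=W_{\tau_n}+H_{n+1}-H_n$$
satisfy $\mathbb E[\xi_n\mid\mathcal F_{\tau_n}]=0$. They are $\mathcal F_{\tau_{n+1}}$-measurable and bounded by a constant $C$.

The rate $b_n$ is $\mathcal F_{\tau_n}$-measurable. So, for each positive integer $m$, the partial sums of $\sum_nb_n\xi_n\mathbf 1\{b_1^2+\dots+b_n^2\le m\}$ form a martingale with second moments at most $C^2m$. By (M2), they converge almost surely. On almost every path, some $m$ makes all the indicators equal to $1$. Thus $\sum_nb_n\xi_n$ converges almost surely.

Finally, summation by parts gives
$$\sum_{n=1}^N\bigl[b_nW_{\tau_n}-(b_n-b_{n-1})H_n\bigr]=\sum_{n=1}^Nb_n\xi_n-b_NH_{N+1},$$
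and $b_NH_{N+1}\to0$. ∎

#### c) Combining the two steps

Each time $t$ is a visit to exactly one of finitely many entries. Choosing a sequence $\varepsilon_t\to0$ is therefore the same as choosing, for each $i$, a sequence $\varepsilon_n\to0$ indexed by the visits to $i$. The series in Lemma 1 then reads $\sum_nb_n(W_{\tau_n}-\varepsilon_n)$. Its difference from the series (4) is the almost surely convergent series of Lemma 2, whatever the choice of $\varepsilon_n$. This proves Theorem 2.

Under Assumption 3, take $\varepsilon_n=\eta_nH_n\to0$. Then (4) is $\sum_n\delta_nH_n$, which converges absolutely. This proves Theorem 1. ∎

### B. Proof of Proposition 1

We replace $h$ by a time-dependent function, as in the perturbation method of [10]. Fix $i$, and let $\Pi$ be the matrix whose rows all equal $\zeta_\mu$. Since $(K-\Pi)^k=K^k-\Pi\to0$, these powers decay geometrically. We showed in Lemma 2 that $\Pi g_i=0$, so $G=\sum_{k\ge0}\|K^kg_i\|$ is finite. Also, $\sum_t\beta_t^2=\sum_j\sum_t\alpha_t(j)^2<\infty$.

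Put $f_t=\sum_{k\ge0}\beta_{t+k}K^kg_i$. Then $f_t-Kf_{t+1}=\beta_tg_i$, and Minkowski's inequality gives $\sum_t\|f_t\|^2\le G^2\sum_t\beta_t^2<\infty$. Hence
$$f_t(X_t)+\sum_{k<t}\alpha_k(i)W_k$$
is a martingale whose increments are bounded by a deterministic square-summable sequence. By (M2), it converges almost surely. Since $f_t\to0$, the series $\sum_t\alpha_t(i)W_t$ converges almost surely, and Lemma 1 applies with $\varepsilon_t=0$. ∎
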